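\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sbsbsection}[1]{\medskip\noindent\textbf{#1.} }
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\jy}{\langle y\rangle}

\begin{document}

\title{The attainable gain from combining causal effect estimators for discrete DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a binary v-structure, Kuipers and Moffa [arXiv:2503.14242] improved on the asymptotically optimal estimator of a causal effect with a linear combination whose weight depends on the unknown parameters. Here we determine what can be gained without knowing them, for every DAG of discrete variables. At order $N^{-2}$ in the sample size, estimating the effect with negligible bias is equivalent to estimating a Gaussian mean, whose dimension $r$ we relate to the non-adjacent parents in the graph. Furthermore, the largest local reduction in variance that causes no loss on a fixed neighbourhood has order $N^{-5/2}$ for $r=1$, $N^{-2}/\log N$ for $r=2$, and $N^{-2}$ for $r\geq3$. For a v-structure, the order of the oracle's gain is therefore available for free exactly when the covariate has at least four levels.
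\end{abstract}

\section{Recap}

\citet{km22,km25} compared two estimators of the effect of $X$ on $Y$ in the binary v-structure $X\to Y\leftarrow Z$. One, $R$, uses the raw conditionals, and the other, $M$, marginalises over $Z$. Although $M$ is asymptotically optimal, either can have the smaller variance when the effect of $Z$ is of order $N^{-1/2}$. In this regime the combination
\begin{equation}
P(\alpha)=\alpha R+(1-\alpha)M
\end{equation}
improves on both, at order $N^{-2}$, for a suitable weight $\alpha^*$. This weight depends on the unknown probability tables and cannot be estimated consistently there. We ask how much of the gain is available to any estimator computed from the data, in any DAG.

Take a DAG whose nodes $v$ have $k_v\geq2$ levels, labelled from $0$. Let $X$ and $Y$ be binary, with $X$ an ancestor of $Y$. We write $o$ for a joint state, $\fa(v)=\{v\}\cup\pa(v)$, and $o_{<v}$ for the values preceding $v$ in a topological order. The model $\cM$ consists of the strictly positive distributions that factorise according to the DAG. Its coordinates are the $d$ free table entries $\theta$.

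For a distribution $Q$, not necessarily in $\cM$, let $\Psi(Q)$ be the result of inserting the tables $Q(o_v\mid o_{\pa(v)})$ into the truncated factorisation for
\begin{equation}
\psi=p(Y=1\mid \mathrm{do}(X=1))-p(Y=1\mid \mathrm{do}(X=0)).
\end{equation}
Given independent samples $O_1,\ldots,O_N$ from $p\in\cM$, with empirical distribution $\hat Q$, the general form of the marginalisation estimator is
\begin{equation}
M=\Psi(\hat Q),
\end{equation}
with empty table rows filled uniformly. This is the maximum likelihood estimator. Each monomial of $\Psi$ uses at most one entry per table, and an estimated entry is unbiased given the data on earlier nodes unless its row is empty. Taking expectations from the last node backwards shows that the bias of $M$ is exponentially small.

We call a sequence of estimators $T$ \emph{nearly unbiased} if its bias is $O(N^{-4})$ uniformly on compact subsets of $\cM$. This includes $M$ and, in the v-structure, $R$ and every $P(\alpha)$. We assume no smoothness, regularity or stochastic expansion of $T$, and compare variances through
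\begin{equation}
\Delta(p)=N^2\left(V_p[T]-V_p[M]\right).
\end{equation}

\sbsbsection{Earlier work}
Graphical criteria settle optimality at order $N^{-1}$ \citep{rs20,hpm22,gpr23}. Beyond that order, particular families of adjusted estimators are compared by \citet{ah04}, \citet{rmp25} and \citet{kw26}.

The classical higher-order theory expresses the $N^{-2}$ loss of maximum likelihood as a curvature, and shows that it is minimal among efficient estimators with regular expansions and matching bias \citep{gs74,efron75,amari85}. Combinations with data-driven weights at scale $N^{-1/2}$ fall outside that class. The second-order theory of \citet{levit80} and \citet{gs81} obtains improvements by changing the bias, which we hold fixed.

The closest phenomenon is the ancillarity paradox of \citet{brown90}, in which shrinking the slopes of a Gaussian regression improves the estimate of its intercept. We show that such a shrinkage problem underlies every discrete DAG, and that it accounts for all possible gains at this order. The link between admissibility and recurrence behind our three regimes is due to \citet{stein56} and \citet{brown71}.

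\section{Combined estimators without an oracle}

At $p\in\cM$ we identify a centred function $f\in L^2_0(p)$ with the perturbation $p(1+\epsilon f)$. For a smooth function $F$ of distributions, $D^jF$ is its $j$th derivative in these directions, and $\|\cdot\|$ is the Hilbert--Schmidt norm from $L^2_0(p)$. The tangent space of $\cM$ is
\begin{equation}
\cT=\bigoplus_v\cT_v, \qquad \cT_v=\left\{t(o_{\fa(v)}) : E[t\mid o_{\pa(v)}]=0\right\}.
\end{equation}
Let $\cN$ be its orthogonal complement in $L^2_0(p)$. We write $\Pi_\cT,\Pi_\cN$ for the projections and $\nabla=\Pi_\cT D$ for the gradient along $\cM$.

Put $g=D\Psi$ and $H=D^2\Psi$. Perturbations in $\cN$ leave all tables unchanged, so $g=\sum_v g_v\in\cT$, and $H$ vanishes on $\cN\times\cN$. The mixed block of $H$ defines the \emph{curvature operator} $A:\cT\to\cN$ by $\langle At,\nu\rangle=H(t,\nu)$. Appendix~\ref{app} shows that
\begin{equation}\label{eq:A}
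At=-\Pi_\cN\sum_v E\left[g_v\,t\mid o_{\pa(v)}\right].
\end{equation}

Fix $p_0\in\cM$. For $h\in\cT$, let $p_h$ be obtained by moving the tables of $p_0$ by $N^{-1/2}$ times the direction with score $h$. Alongside the causal problem, consider observing a Gaussian vector $\xi\sim N(h,I)$ in $\cT$ and estimating $Ah$. A rule $\delta:\cT\to\cN$ has risk
\begin{equation}
\rho_\delta(h)=E\left|\delta(\xi)-Ah\right|^2,
\end{equation}
and the rule $A\xi$ has constant risk $\|A\|^2$. The two problems are equivalent in the following sense.

\begin{theorem}\label{thm:limit}
(a) Let $T$ be nearly unbiased, with $\Delta(p_0)$ bounded above. Every subsequence has a further subsequence along which, for some measurable $\delta$,
\begin{equation}
\liminf\Delta(p_h)\geq\rho_\delta(h)-\|A\|^2\qquad\text{for all }h\in\cT.
\end{equation}
(b) Let $\delta$ be smooth, with $\delta$ and its first two derivatives of polynomial growth. There is an estimator $T$, with exactly the same mean as $M$ on $\cM$, such that $\Delta(p_h)\to\rho_\delta(h)-\|A\|^2$ for all $h$.
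\end{theorem}

An oracle who knows $h$ can thus save $\|A\|^2/N^2$, and no more. To describe what can be saved without a loss elsewhere, define
\begin{equation}
\gamma_1=N^{-1/2},\qquad \gamma_2=\frac{1}{\log N},\qquad \gamma_r=1\quad(r\geq3).
\end{equation}

\begin{theorem}\label{thm:gain}
(a) Suppose that $A$ has constant rank $r\geq1$ near $p_0$. Let $T$ be nearly unbiased, with $V_p[T]\leq V_p[M]$ on a fixed neighbourhood of $p_0$ for all large $N$. Then the average of $V_p[M]-V_p[T]$ over the ball $|\theta-\theta_0|\leq N^{-1/2}$ is $O(\gamma_rN^{-2})$.

(b) Let $\cK\subset\cM$ be compact. Let $\zeta_1,\ldots,\zeta_r$ be smooth functions on $\cM$ such that $A\nabla\zeta_1,\ldots,A\nabla\zeta_r$ are linearly independent throughout $\cK$. There is an estimator $T$, with exactly the same mean as $M$ on $\cM$, such that for all large $N$
\begin{equation}
V_p[T]<V_p[M]\qquad\text{for every }p\in\cK.
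\end{equation}
For each $b>0$ the difference is at least $c_b\gamma_rN^{-2}$, with $c_b>0$, at all $p\in\cK$ with $|\zeta(p)|\leq bN^{-1/2}$.
\end{theorem}

If $A$ has rank $r$ at $p_0$, then $r$ suitable linear functions of $\theta-\theta_0$ satisfy (b) on a neighbourhood of $p_0$. The orders in (a) are therefore all sharp.

It remains to relate the rank to the graph. Let $\cI$ contain $Y$ and the other nodes, apart from $X$, with a directed path to $Y$ avoiding $X$. Call a non-empty set $U$ of nodes \emph{open} if $U\subseteq\pa(v)$ for some $v\in\cI$, but $U\not\subseteq\fa(v')$ for every $v'\in U$. The open pairs are the parents of v-structures with collider in $\cI$. With $k(U)=\prod_{v\in U}k_v$, we have:

\begin{proposition}\label{prop:rank}
(a) Outside a proper algebraic subset of $\cM$, the rank of $A$ is constant and at least
\begin{equation}
r_0=\sum_{U\text{ open}}\ \prod_{v\in U}(k_v-1).
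\end{equation}
It equals $r_0$ there if $\pa(X)\subseteq\pa(v)$ for some $v\in\cI$, in particular if $X$ has no parents.

(b) Suppose that $X\in\pa(Y)$. Let $v$ be a parent of $Y$ with no other parent of $Y$ among its descendants, and let
\begin{equation}
r_1=(k_v-1)\,k(\pa(Y)\cap\pa(v))\,\left[k(\pa(Y)\setminus\fa(v))-1\right].
\end{equation}
If $r_1\geq1$, then Theorem~\ref{thm:gain}(b) applies with $r=r_1$ on every compact $\cK\subset\cM$. The $\zeta_i$ can be taken to be entries of the table of $Y$, minus arbitrary constants.
\end{proposition}

For example, if $X$ has no parents and $Y$ has two further binary parents that are not descendants of $X$, then $r_1=3$. The asymptotically optimal estimator is then strictly dominated on every compact set, with a gain of order $N^{-2}$ near any chosen parameter value. Compactness cannot be dropped, because of the following instance of a general fact about finite sample spaces \citep{brown81}.

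\begin{proposition}\label{prop:adm}
For any $N$, if the mean squared error of $T$ is at most that of $M$ on all of $\cM$, then $T=M$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app}.

\section{Computing the covariance}

Every estimator is a combination $T=M+W$, so we need the covariance of $M$ with an arbitrary nearly unbiased estimator $W$ of zero. Replacing $T$ by its conditional mean given $\hat Q$ preserves its mean and cannot increase its variance. We may therefore assume that $W$ is a function of $\hat Q$. Throughout, $O(\cdot)$ and $\lesssim$ are uniform on compact subsets of $\cM$.

Our generating function is the polynomial $F(Q)=E_Q[W]$, defined for all distributions $Q$. The decomposition of \citet{hoeffding48} writes $W$ as an orthogonal sum of degenerate U-statistics with kernels $D^jF(p)/j!$. Hence
\begin{equation}\label{eq:hoeff}
V_p[W]=\sum_{j=1}^N\frac{\|D^jF(p)\|^2}{j!\,N(N-1)\cdots(N-j+1)},
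\end{equation}
and covariances follow by polarisation. For an orthonormal basis $\nu_a$ of $\cN$, define
\begin{equation}
S=N\sqrt{V_p[W]},\qquad J=\sum_aD^2F(A^*\nu_a,\nu_a).
\end{equation}
Equation (\ref{eq:hoeff}) gives $|DF|\leq N^{-1/2}S$ and $|J|\lesssim\|D^2F\|\lesssim S$.

\begin{lemma}\label{lem:cov}
If $T$ is nearly unbiased, then
\begin{equation}\label{eq:master}
\Delta=S^2+2J+O\left(N^{-1/2}S+N^{-2}\right).
\end{equation}
\end{lemma}

\begin{proof}
The estimator $M$ is bounded, and $\Psi$ is smooth near $p$. Regarding $H$ as a doubly centred kernel, Taylor expansion gives
\begin{equation}
M=\text{const}+\frac1N\sum_ig(O_i)+\frac{1}{2N(N-1)}\sum_{i\neq k}H(O_i,O_k)+O_{L^2}(N^{-3/2}).
\end{equation}
Here the diagonal terms $H(O_i,O_i)$ contribute only to the constant and the remainder. The covariance is therefore
\begin{equation}\label{eq:cov}
C[M,W]=\frac{\langle g,DF\rangle}{N}+\frac{\langle H,D^2F\rangle}{2N(N-1)}+O(N^{-5/2}S).
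\end{equation}

On $\cM$, the function $F$ is a polynomial in $\theta$ of degree $O(N)$ and size $O(N^{-4})$. By Bernstein's inequality on a slightly larger compact set, its first and second derivatives in $\theta$ are $O(N^{-3})$ and $O(N^{-2})$. As $g\in\cT$, the first term of (\ref{eq:cov}) is $O(N^{-4})$.

By the chain rule, the $\cT\times\cT$ block of $D^2F$ is $O(|DF|+N^{-2})$. The $\cN\times\cN$ block of $H$ is zero, and the two mixed blocks each contribute $J$. Thus
\begin{equation}
\langle H,D^2F\rangle=2J+O(N^{-1/2}S+N^{-2}).
\end{equation}
Substituting into $\Delta=S^2+2N^2C[M,W]$ finishes the proof.
\end{proof}

\subsection{Estimators of zero}

To construct estimators we use the quadratic equations of the model,
\begin{equation}
\ell_e(Q)=Q(o_{\leq v})\,Q(o_{\pa(v)})-Q(o_{<v})\,Q(o_{\fa(v)}),\qquad e=(v,o_{\leq v}).
\end{equation}
They vanish on $\cM$, so $D\ell_e\in\cN$. If $f$ is orthogonal to all the $D\ell_e$, then each $E[f\mid o_{\leq v}]-E[f\mid o_{<v}]$ depends only on $o_{\fa(v)}$, so $f\in\cT$. Hence the $D\ell_e$ span $\cN$.

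Let $\tilde\ell_e(O_1,O_2)$ be an unbiased estimator of $\ell_e(Q)$, and let $\hat Q^{(ik)}$ be the empirical distribution without samples $i$ and $k$. In the spirit of leave-one-out adjustment \citep{wg18}, set
\begin{equation}\label{eq:W}
W=\frac{1}{N(N-1)}\sum_{i\neq k}\sum_e\tilde\ell_e(O_i,O_k)\,\beta_e(\hat Q^{(ik)}).
\end{equation}
Its generating function is $F=\sum_e\ell_e\bar\beta_e$, where $\bar\beta_e(Q)=E_Q[\beta_e(\hat Q^{(12)})]$. So $W$ has mean exactly zero on $\cM$, whatever the weights $\beta_e$. We take
\begin{equation}
\beta_e(Q)=N^{-1/2}\sum_ic_{ie}(Q)\,u_i\big(\sqrt N\zeta(Q)\big),\qquad n_i=\sum_ec_{ie}D\ell_e,
\end{equation}
where the $c_{ie}$ and the vector $\zeta$ are fixed smooth functions on the closed simplex. The map $u$ may depend on $N$.

\begin{lemma}\label{lem:W}
Suppose that $|u|+|\nabla u|+|\nabla^2u|\leq B$, where $B(y+y')\leq B(y)e^{L(1+|y'|)}$ for all $y,y'$. Put $y=\sqrt N\zeta(p)$ and $\hat y=\sqrt N\zeta(\hat Q^{(12)})$. Then
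\begin{equation}
S\lesssim B(y),\qquad J=\sum_{i,j}\langle n_i,A\nabla\zeta_j\rangle\,E[\partial_ju_i(\hat y)]+O\left(N^{-1/2}B(y)\right),
\end{equation}
with constants depending on $u$ and $B$ only through $L$.
\end{lemma}

\begin{proof}
Write $\mathrm{d}$ for ordinary derivatives in $Q$. Up to constants, $\beta$, $\mathrm{d}\beta$ and $\mathrm{d}^2\beta$ are bounded by $N^{-1/2}B$, $B$ and $N^{1/2}B$, evaluated at $\sqrt N\zeta(Q)$. The variable $\sqrt N|\hat Q-p|$ has bounded exponential moments of every order. So at points within $O(1/N)$ of $\hat Q$, the same bounds hold in any fixed $L^m$ norm with $B=B(y)$.

Let $G$ be the $(1,2)$ term of (\ref{eq:W}), with Hoeffding components $G_I$ indexed by sets $I$ of samples. Since $G$ has mean zero given $O_3,\ldots,O_N$, we have $G_I=0$ unless $I$ meets $\{1,2\}$. Now $W$ is the average of $G$ over permutations of the samples, and at most a fraction $2|I|/N$ of these contribute to $W_I$. Cauchy--Schwarz and the identity of \citet{es81} give
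\begin{equation}
V[W]\leq\frac2N\sum_I|I|\,E[G_I^2]=\frac1N\sum_iE\big[(G-G^{(i)})^2\big],
\end{equation}
where $G^{(i)}$ has $O_i$ resampled. The terms $i=1,2$ are $O(B^2/N)$ and the others are $O(B^2/N^2)$. This proves the bound on $S$.

For $t\in\cT$ and $\nu\in\cN$, the relations $\ell_e(p)=0$ and $\langle D\ell_e,t\rangle=0$ give
\begin{equation}
D^2F(t,\nu)=\sum_e\langle D\ell_e,\nu\rangle\langle D\bar\beta_e,t\rangle+O(N^{-1/2}B).
\end{equation}
The derivative $\langle D\bar\beta_e,t\rangle$ is $N-2$ times the integral of $\beta_e$ when the law of one sample is replaced by the signed measure $pt$. This measure has total mass zero, so Taylor expansion in that sample gives
\begin{align}
\langle D\bar\beta_e,t\rangle&=E\big[\mathrm{d}\beta_e(\hat Q^{(12)})(pt)\big]+O(N^{-1/2}B)\nonumber\\
&=\sum_{i,j}c_{ie}(p)\langle\nabla\zeta_j,t\rangle\,E[\partial_ju_i(\hat y)]+O(N^{-1/2}B).
\end{align}
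In the second line we evaluated $c_{ie}$ and $\mathrm{d}\zeta_j$ at $p$ and dropped the term with $\mathrm{d}c_{ie}$. Setting $t=A^*\nu_a$, $\nu=\nu_a$ and summing over $a$ gives $J$.
\end{proof}

\subsection{Asymptotics}

We now prove Theorem~\ref{thm:limit}.

\sbsbsection{The lower bound}
By (\ref{eq:master}) and $|J|\lesssim S$, the quantity $S$ is bounded at $p_0$. Rescale the generating function as
\begin{equation}
\Phi_N(f)=N\,F\big(p_0(1+N^{-1/2}f)\big),\qquad f\in L_0^2(p_0).
\end{equation}
Then $\Phi_N(0)\to0$, and (\ref{eq:hoeff}) gives $\sum_{j\geq1}\|D^j\Phi_N(0)\|^2/j!\leq S^2$. By Cauchy--Schwarz, $|\Phi_N(f)|\lesssim e^{|f|^2/2}$, also for complex $f$. Along a subsequence, $\Phi_N$ therefore converges locally uniformly, with all derivatives, to an entire function $\Phi$.

For $h\in\cT$ put $m(h)=\Pi_\cN D\Phi(h)$. We have $p_h=p_0(1+N^{-1/2}(h+o(1)))$, and the inner products and the operator $A$ at $p_h$ converge to those at $p_0$. Hence $J(p_h)\to\langle A,\nabla m(h)\rangle$. Fatou's lemma applied to (\ref{eq:hoeff}) gives
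\begin{equation}\label{eq:fatou}
\liminf S^2(p_h)\geq\sum_{j\geq1}\frac{\|D^j\Phi(h)\|^2}{j!}\geq\sum_{j\geq0}\frac{\|\nabla^jm(h)\|^2}{j!}.
\end{equation}
The last step keeps the $j+1$ blocks of $D^{j+1}\Phi$ with exactly one argument in $\cN$.

At $h=0$ the last sum is finite. So the Hermite series with coefficients $\nabla^jm(0)/j!$ defines a function $u:\cT\to\cN$, square integrable under $N(0,I)$, with $E_h[u(\xi)]=m(h)$ for all $h$. Its Hermite coefficients about $h$ are $\nabla^jm(h)/j!$. Whenever the last sum in (\ref{eq:fatou}) is finite it equals $E_h|u|^2$, by Parseval's identity and the injectivity of Gaussian convolution. When it is infinite, $\Delta(p_h)\to\infty$ and there is nothing to prove.

Gaussian integration by parts gives $\langle A,\nabla m(h)\rangle=E_h\langle u,A(\xi-h)\rangle$. From (\ref{eq:master}),
\begin{equation}\label{eq:risk}
\liminf\Delta(p_h)\geq E_h|u|^2+2E_h\langle u,A(\xi-h)\rangle=\rho_\delta(h)-\|A\|^2,
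\end{equation}
with $\delta(\xi)=A\xi+u(\xi)$. This proves (a).

\sbsbsection{Attainment}
Given $\delta$, put $u=\delta-A\xi$. Let $\zeta(Q)$ be the coordinates of $\Pi_\cT(Q/p_0-1)$ in an orthonormal basis at $p_0$. Choose constants $c_{ie}$ such that the $n_i(p_0)$ form an orthonormal basis of $\cN$, and define $W$ by (\ref{eq:W}).

Let $\hat\xi$ and $\hat\nu$ be the components of $\sqrt N(\hat Q/p_0-1)$ in $\cT$ and $\cN$. Under $p_h$ they converge, with all moments, to independent $N(h,I)$ and $N(0,I)$ vectors. Lemma~\ref{lem:W} gives $J\to\langle A,E_h\nabla u\rangle$.

To find $S$, expand $\beta_e(\hat Q^{(ik)})$ about $\hat Q$. With $1_o$ the point mass at $o$,
\begin{equation}
\hat Q^{(ik)}-\hat Q=\frac{2\hat Q-1_{O_i}-1_{O_k}}{N-2}.
\end{equation}
The constant term of the expansion contributes $\langle\hat\nu,u(\hat\xi)\rangle+o_{L^2}(1)$ to $NW$. In the linear term, the average of $\tilde\ell_e(O_i,O_k)(2\hat Q-1_{O_i}-1_{O_k})$ converges to $-p_0D\ell_e$. This is a normal direction, on which $\mathrm{d}\beta_e$ vanishes, so the contribution is $o_{L^2}(1)$. The remainder contributes $O_{L^2}(N^{-1/2})$.

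Hence $S^2\to E_h|u|^2$, and $\Delta(p_h)$ converges to the right side of (\ref{eq:risk}). This proves (b). \qed

\subsection{The largest gain without a loss}

We turn to Theorem~\ref{thm:gain}.

\sbsbsection{A differential inequality}
The argument is a second-order version of the method of \citet{hl51}. Choose the basis $\nu_a$ to vary smoothly with $p$. Put $\lambda_a=\langle DF,\nu_a\rangle$, and regard $E_a=A^*\nu_a$ as a vector field on $\cM$.

The product rule gives $E_a\lambda_a=D^2F(E_a,\nu_a)+O(|DF|)$, and (\ref{eq:hoeff}) gives $S^2\geq N|\lambda|^2$. Absorbing the error in (\ref{eq:master}) into half of $S^2$, we obtain
\begin{equation}
\Delta\geq\frac N2|\lambda|^2+2\sum_aE_a\lambda_a-O(N^{-1}).
\end{equation}
Multiply by $\phi^2$, for a Lipschitz function $\phi$ supported in a fixed compact set, and integrate by parts in $\theta$. Since $\sum_a(E_a\phi)^2=|A\nabla\phi|^2$, the middle term gives $O\big(\int|\lambda||\phi|(|A\nabla\phi|+|\phi|)\big)$. Completing the square in $|\lambda\phi|$ eliminates the estimator:
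\begin{equation}\label{eq:cap}
-\int\Delta\,\phi^2\,\mathrm{d}\theta\ \lesssim\ \frac1N\int\left(|A\nabla\phi|^2+\phi^2\right)\mathrm{d}\theta .
\end{equation}
This holds for every nearly unbiased $T$. Taking $\phi$ fixed shows that no such estimator gains more than $O(N^{-3})$ on average against a fixed weight $\phi^2$.

\sbsbsection{The upper limit}
Under the hypothesis of (a) we have $-\Delta\geq0$ near $p_0$. It suffices to find $\phi$, supported there and equal to $1$ on the ball, for which the right side of (\ref{eq:cap}) is $O(\gamma_rN^{-d/2})$. We centre the coordinates at $p_0$. Below, $\chi$ denotes a fixed smooth cut-off, equal to $1$ on a large enough ball.

For $r\geq3$, take $\phi=\chi(\sqrt N\theta)$.

For $r=1$, all the $E_a$ are multiples of one smooth non-vanishing field. Change coordinates to $(\theta',\theta'')\in\mathbb R\times\mathbb R^{d-1}$ so that this field is $\partial/\partial\theta'$. Take $\phi=\chi_0(\theta')\chi(\sqrt N\theta'')$, where $\chi_0$ is a fixed cut-off of small support, equal to $1$ near $0$. The right side of (\ref{eq:cap}) is $O(N^{-1}N^{-(d-1)/2})$, as required.

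For $r=2$, choose linear coordinates $(\theta',\theta'')\in\mathbb R^2\times\mathbb R^{d-2}$ in which the $E_a(p_0)$ lie in the $\theta'$ plane. Then
\begin{equation}
|A\nabla\phi|\lesssim|\partial_{\theta'}\phi|+|\theta|\,|\partial_{\theta''}\phi| .
\end{equation}
Take $\phi=\chi_N(\theta')\chi(\sqrt N\theta'')$. Here $\chi_N$ is $1$ up to radius a large multiple of $N^{-1/2}$, is $0$ beyond radius $N^{-1/3}$, and is linear in $\log|\theta'|$ in between. Relative to $N^{-(d-2)/2}$, the integrals of $|\partial_{\theta'}\phi|^2$, $|\theta|^2|\partial_{\theta''}\phi|^2$ and $\phi^2$ are $O(1/\log N)$, $O(N^{-1/3})$ and $O(N^{-2/3})$. This proves (a).

\sbsbsection{The improved estimator}
For (b), choose smooth normal fields $n_1,\ldots,n_r$ near $\cK$ with $\langle n_i,A\nabla\zeta_j\rangle=1\{i=j\}$. Write them as $\sum_ec_{ie}D\ell_e$ with smooth coefficients. Then extend $c_{ie}$ and $\zeta$ smoothly from a neighbourhood of $\cK$ in $\cM$ to the closed simplex.

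With $\jy=(1+|y|^2)^{1/2}$ and $s=\min(r,2)$, use in (\ref{eq:W}) the shrinkage rule
\begin{equation}\label{eq:u}
u(y)=-\eta\,\Gamma(y)\frac{y}{\jy^{s}},\qquad \Gamma(y)=\jy^{1/\log N}\exp\left(\frac{\kappa\jy}{\sqrt N}\right),
\end{equation}
where $\kappa\geq1$ and $\eta>0$ are chosen below. For $N\geq\max(3,\kappa^2)$, Lemma~\ref{lem:W} applies with $B$ a constant multiple of $\eta\Gamma\jy^{1-s}$. Neither this constant nor $L$ depends on $\kappa$ or $\eta$.

Differentiation gives
\begin{equation}
-\operatorname{div}u=\frac{\eta\Gamma}{\jy^{s}}\left[r-s+\frac{s}{\jy^{2}}+\left(1-\frac{1}{\jy^{2}}\right)\left(\frac{\kappa\jy}{\sqrt N}+\frac1{\log N}\right)\right].
\end{equation}
Treating $\jy^2\geq2$ and $\jy^2<2$ separately, this is at least $w/2$ for large $N$, where
\begin{equation}
w(y)=\frac{\eta\Gamma}{\jy^{s}}\left[r-s+\frac{1}{\jy^{2}}+\frac{\kappa\jy}{\sqrt N}+\frac1{\log N}\right].
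\end{equation}
Also $w(y+y')\geq w(y)e^{-L'(1+|y'|)}$ for an absolute constant $L'$. Since $\hat y-y$ is bounded in probability, $E[w(\hat y)]\gtrsim w(y)$. Lemmas~\ref{lem:cov} and \ref{lem:W} now give, on $\cK$,
\begin{equation}\label{eq:three}
\Delta\leq-c\,w(y)+c'\left(N^{-1/2}B(y)+B(y)^2+N^{-2}\right),
\end{equation}
with $c,c'>0$ independent of $\kappa$ and $\eta$. We absorb the three errors in turn.

First, $N^{-1/2}B\lesssim w/\kappa$. We fix $\kappa$ so that this error is at most $cw/4$. Since $|y|\lesssim\sqrt N$, the factor $\Gamma$ is then bounded.

Next we bound the bracket in $w$ from below by $\kappa\jy/\sqrt N$ for $r=1$, by $1/\log N$ for $r=2$, and by $1$ for $r\geq3$. In each case $B^2\lesssim(\eta/\gamma_r)\,w$. We take $\eta$ to be a small enough constant multiple of $\gamma_r$ that this error is also at most $cw/4$.

Finally $w\gtrsim1/(N\log N)$ on $\cK$, so $N^{-2}=o(w)$.

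Thus $\Delta\leq-cw/4<0$ throughout $\cK$ for large $N$. For $|y|\leq b$ we have $w\geq\eta(1+b^2)^{-2}$, which proves (b). \qed

\subsection{Checks for the v-structure}

Let $Z$ have $K$ levels with probabilities $p_z$. Put $p_X=p(X=1)$, $\mu_{xz}=p(Y=1\mid x,z)$ and $\sigma_{xz}^2=\mu_{xz}(1-\mu_{xz})$, and define
\begin{equation}
\omega(X)=\frac{X-p_X}{p_X(1-p_X)},\qquad b_z=(1-p_X)\mu_{1z}+p_X\mu_{0z}.
\end{equation}
The space $\cN$ consists of the products of $\omega(X)$ with centred functions of $Z$, and $g_Y=\omega(X)(Y-\mu_{XZ})$. Let $\dot b_z$ be the change in $b_z$ along $t$, with $p_X$ held fixed. Then (\ref{eq:A}) gives $At=-\omega(X)(\dot b_Z-E[\dot b_Z])$. The rank is $K-1$ everywhere, and
\begin{equation}\label{eq:v}
|At|^2=\frac{V[\dot b_Z]}{p_X(1-p_X)},\qquad
\|A\|^2=\sum_z(1-p_z)\left[\frac{(1-p_X)\sigma_{1z}^2}{p_X^2}+\frac{p_X\sigma_{0z}^2}{(1-p_X)^2}\right].
\end{equation}

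Take $K=2$, and let $Z$ have no effect under $p_0$. In the parametrisation of \citet{km25}, $b_1-b_0=2C+(2p_X-1)D$. With (\ref{eq:v}), their two asymptotic formulas become
\begin{equation}
N^2(V[R]-C[R,M])\to|Ah|^2,\qquad N^2(V[M]-C[R,M])\to\|A\|^2 .
\end{equation}
So $P(\alpha)$ has the risk of the linear rule $\delta=(1-\alpha)A\xi$, in agreement with Theorem~\ref{thm:limit}.

No nearly unbiased estimator reproduces the oracle's advantage over both $R$ and $M$. Matching $R$ at $h=0$ forces $\rho_\delta(0)=0$, and hence $\delta=0$ almost everywhere. That rule loses to $M$ whenever $|Ah|>\|A\|$.

For any $K$ we may apply Theorem~\ref{thm:gain}(b) with $\zeta_z=b_z-b_0$ for $z\geq1$. Indeed, along a linear combination of the $\nabla\zeta_z$ we have $\dot b_z=d_za_z$, with $d_z>0$ and $\sum_za_z=0$. This is constant in $z$ only if $a=0$, so the $A\nabla\zeta_z$ are independent. We obtain strict dominance over $M$ on any compact set, with a gain wherever the effect of $Z$ is $O(N^{-1/2})$ of order
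\begin{equation}
N^{-5/2}\quad(K=2),\qquad \frac{N^{-2}}{\log N}\quad(K=3),\qquad N^{-2}\quad(K\geq4).
\end{equation}
By Theorem~\ref{thm:gain}(a), none of these orders can be improved.

Theorem~\ref{thm:limit} also provides constants. Let $Z$ be uniform on $K\geq4$ levels and have no effect under $p_0$. Then $A^*A$ is a multiple of a projection $\Pi$ of rank $K-1$. For $\epsilon>0$, the smoothed rule of \citet{js61},
\begin{equation}
\delta(\xi)=\left(1-\frac{K-3}{\epsilon+|\Pi\xi|^2}\right)A\xi,
\end{equation}
has risk below $\|A\|^2$ at every $h$. As $\epsilon\to0$, it recovers the fraction $(K-3)/(K-1)$ of the oracle's gain at $h=0$.

\section{Conclusions}

At order $N^{-2}$, every nearly unbiased improvement on the asymptotically optimal estimator comes from shrinkage in a single Gaussian problem, defined by the operator $A$. In the binary v-structure this problem is one-dimensional, and an estimator that never loses to $M$ keeps only a fraction of order $N^{-1/2}$ of the oracle's gain. With a four-level covariate, or two binary ones, it can keep a constant fraction.

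These results concern a fixed graph with independently sampled $X$. We have not treated block randomisation or optimised the constants in Theorem~\ref{thm:gain}. When $X$ has parents, Proposition~\ref{prop:rank} may only bound the rank from below, though (\ref{eq:A}) always gives it exactly.

\appendix

\section{Calculations for general DAGs}\label{app}

\subsection{The curvature operator}

Let $Q=p(1+\epsilon t+\epsilon'\nu)$ with $t\in\cT$ and $\nu\in\cN$. For a table entry $\theta=p(o_v=i\mid a)$, where $a$ is a parent configuration, orthogonality of $\nu$ to $\cT_v$ gives
\begin{equation}
Q(o_v=i\mid a)-\theta=\frac{\epsilon\,E\left[t\,(1\{o_v=i\}-\theta)\mid a\right]}{1+\epsilon E[t\mid a]+\epsilon'E[\nu\mid a]}.
\end{equation}
At the origin the derivative in $\epsilon'$ is zero, and the mixed derivative is $-E[\nu\mid a]$ times the derivative in $\epsilon$. Row $a$ of table $v$ contributes $p(a)E[g_vt\mid a]$ to $\langle g,t\rangle$. By the chain rule,
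\begin{equation}
H(t,\nu)=-\sum_v\sum_ap(a)\,E[\nu\mid a]\,E[g_vt\mid a],
\end{equation}
which is (\ref{eq:A}).

The $v$th term of (\ref{eq:A}) depends only on the component of $t$ in $\cT_v$. Taking $t=g_v1_a$, with $1_a$ the indicator of $o_{\pa(v)}=a$, shows that
\begin{equation}\label{eq:range}
\operatorname{range}A=\Pi_\cN\operatorname{span}\left\{1_a : a\text{ a row of a table }v\text{ on which }g_v\neq0\right\}.
\end{equation}

\subsection{The rank}

\sbsbsection{Which rows matter}
For $v\notin\cI$, the effect $\psi$ does not depend on table $v$, so $g_v=0$. For $v\in\cI$, we show that $g_v$ is non-zero on every row $a$, outside a proper algebraic set. Since $\psi$ is polynomial in the tables and affine in each row, it suffices to find deterministic tables for which changing row $a$ changes $\psi$. Nodes not mentioned below are held constant.

Suppose that $v$ is a descendant of $X$. Follow a directed path from $X$ until it first reaches a parent $v'$ of $v$, possibly $X$ itself. Pass the value of $X$ along this path so that $v'$ takes its value in $a$ under exactly one of the two interventions. Fix the other parents of $v$ at their values in $a$. Set $v=0$ in all other rows, and copy $v$ along a path to $Y$. Changing row $a$ from level $0$ to level $1$ then changes $\psi$ by $\pm1$.

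Suppose instead that $v$ is not a descendant of $X$, and fix its parents at $a$. Take a directed path from $X$ to $Y$. Take also a path from $v$ to $Y$ avoiding $X$, stopped where it first meets the former. Copy values along both paths, and let the meeting node take the product of its two inputs. Then $\psi$ equals the value, $0$ or $1$, assigned in row $a$.

By (\ref{eq:range}), the generic range of $A$ is therefore $\Pi_\cN\mathcal H$, where $\mathcal H$ is spanned by the functions of $o_{\pa(v)}$ for $v\in\cI$. The rank is constant outside a proper algebraic set, because $A$ is rational in $\theta$.

\sbsbsection{Counting}
We use one observation. If $f$ depends only on $o_{\leq v}$ and $\Pi_\cN f=0$, then $f-E[f\mid o_{<v}]\in\cT_v$. Consequently
\begin{equation}\label{eq:obs}
f|_{o_v=i}-f|_{o_v=0}\quad\text{depends only on }o_{\pa(v)}.
\end{equation}

The space $\mathcal H$ has a basis of monomials $\prod_{v\in U}1\{o_v=i_v\}$, with all $i_v\neq0$ and $U$ a subset of the parents of a node in $\cI$. Exactly $r_0$ of them have $U$ open. Let $f$ be a non-zero combination of these, and let $v$ be the latest node that occurs in it. For some $i$, the difference in (\ref{eq:obs}) is a non-zero combination of monomials on sets $U\setminus\{v\}\not\subseteq\pa(v)$. Hence $\Pi_\cN f\neq0$, and the generic rank is at least $r_0$.

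Now assume that $\pa(X)$ lies in the parent set of a node of $\cI$. Let $f$ be a basis monomial on a non-empty set $U$ that is not open, with latest node $v$. Then $v\in\cI\cup\{X\}$ and $U\subseteq\fa(v)$, so $\Pi_\cN f=\Pi_\cN E[f\mid o_{\pa(v)}]$. This conditional mean lies in $\mathcal H$ and involves only earlier nodes. By induction, the projections of the open monomials span $\Pi_\cN\mathcal H$. This proves Proposition~\ref{prop:rank}(a).

For part (b), put $\mu_a=p(Y=1\mid a)$, so that $\nabla\mu_a=1_a(Y-\mu_a)/p(a)$. Since $X\in\pa(Y)$, the derivative $\partial\psi/\partial\mu_a$ is plus or minus a positive interventional probability. Thus $A\nabla\mu_a$ is a non-zero multiple of $\Pi_\cN1_a$ at every $p\in\cM$.

Order the nodes so that $v$ is last among the parents of $Y$. Take the $r_1$ rows in which $o_v\neq0$ and the nodes of $\pa(Y)\setminus\fa(v)$ are not all $0$. Let $f$ be a combination of their indicators with $\Pi_\cN f=0$. It vanishes when $o_v=0$, so by (\ref{eq:obs}) it does not depend on the nodes of $\pa(Y)\setminus\fa(v)$. It also vanishes when those nodes are all $0$, so $f=0$. The corresponding $A\nabla\mu_a$ are therefore independent everywhere. \qed

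\subsection{Admissibility on the whole model}

Give the table rows independent Dirichlet priors with all parameters equal to $\epsilon$. The rows remain independent under the posterior. So the posterior mean $M_\epsilon$ of $\psi$ is obtained by inserting the posterior mean tables, and $M_\epsilon\to M$ for every sample as $\epsilon\to0$.

Let $T$ be a non-randomised estimator, and let $\pi_\epsilon(O)>0$ be the marginal probability of the sample $O$. The Bayes risks of $T$ and $M$ differ by
\begin{equation}
\sum_{O:\,T\neq M}\pi_\epsilon(O)\left[(T-M_\epsilon)^2-(M-M_\epsilon)^2\right].
\end{equation}
There are finitely many terms, and each bracket tends to $(T-M)^2>0$. Unless $T=M$, the sum is positive for small $\epsilon$, so $T$ has larger mean squared error somewhere on $\cM$. Randomisation only adds variance to the conditional mean of $T$. This proves Proposition~\ref{prop:adm}. \qed

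\end{document}
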